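# Cross-Validation and Irrelevant Covariates in Quantile Regression with Purely Discrete Regressors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study leave-one-out cross-validation (CV) for the check-function-based kernel estimator of a conditional quantile, when the response is continuous and all covariates are discrete. If the number of cells is fixed and some covariate is irrelevant, then every smoothing parameter at the global minimum of CV tends to zero. Asymptotically, the irrelevant covariate is not smoothed at all. We then split the sample into $M$ strata of comparable size that differ only in location, and tune the parameter of one independent covariate with $c$ categories. For fixed $M$ and asymptotically equal strata, the selected parameter has exact order $n^{-1/(4Mc+2)}$ and an explicit limit law. When $M\le n^{1-\iota}$ for some $\iota>0$, it tends to one if and only if $M/\log n\to\infty$, and to zero if and only if $M/\log n\to0$. A variational formula describes the intermediate regime.

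**Keywords:** Cross-validation, Discrete kernel, Large deviations, Quantile regression, Screening, Spacings

**JEL Classification:** C13, C14, C21

## 1 Introduction

Kernel smoothing of discrete variables goes back to Aitchison and Aitken (1976) and is now a standard tool in nonparametric econometrics (e.g., Racine and Li, 2004). Each discrete covariate carries a parameter $\lambda\in[0,1]$. The value zero splits the sample by that covariate, and the value one ignores it. Much of the appeal of the method is that cross-validation (CV) moves towards one when the covariate is irrelevant. Hall, Racine and Li (2004) and Hall, Li and Racine (2007) prove this for conditional densities and means with mixed data. When all regressors are discrete, Ouyang, Li and Racine (2009) show that least squares CV still has a high probability of smoothing out an irrelevant one.

For conditional quantiles with mixed data, Li, Li and Li (2021) establish the asymptotic optimality of CV. Chen, Li, Li and Li (2019) allow irrelevant covariates and show that the parameters of the discrete ones tend to one. Their theorem requires a relevant continuous covariate. At the end of their Section 4, they also suggest a screening rule: regress on one covariate at a time, and discard a discrete covariate if its CV parameter is near one. No continuous covariate is present in such a marginal regression. This raises a question which, to our knowledge, has not been studied. *Does the removal of an irrelevant covariate depend on the relevant ones, and if so, how many cells must they create?*

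We give three results.

1. With a fixed number of cells and at least one irrelevant covariate, all the CV parameters tend to zero. The suggested screening rule therefore keeps an irrelevant discrete covariate with probability tending to one.
2. In a stratified location model with one independent covariate and a fixed number of asymptotically equal strata, we find the exact rate and limit law. For a single binary covariate the rate is $n^{-1/10}$. This gives a consistent replacement for the screening rule.
3. When the number $M\le n^{1-\iota}$ of comparable strata may grow, the parameter of the independent covariate tends to one exactly when $M/\log n\to\infty$. If $M\sim\kappa\log n$, it approaches the minimizers of an explicit function, and these lie strictly between zero and one.

The reason is that the leave-one-out correction in each cell depends on only a few spacings between order statistics. As $\lambda$ varies, about $\sqrt n$ different spacings are tried, and minimization finds a value at which they are unusually short.

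The dependence of leave-one-out medians on single spacings is classical. It explains the inconsistency of the jackknife variance of the median (Efron, 1982; Shao and Wu, 1989), and Stone (1977) uses the median to show that a cross-validatory choice can be inefficient. Jung and MacEachern (2016) report empirically that validation with the check loss tends to overfit. Our contribution is to determine the effect of minimizing over a continuum of smoothing parameters. The balance between the number of trials and a large deviation probability, used for the third result, is familiar from the random energy model of Derrida (1981).

Section 2 gives an exact formula for the CV criterion. Section 3 treats a fixed number of cells, Section 4 lets that number grow, and Section 5 concludes. Appendix A proves the main results and Appendix B proves the lemmas.

## 2 Conditional Quantile Estimation with Discrete Covariates

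We observe $(Y_i,X_i)$, $i=1,\dots,n$, where $X_i$ has $d$ discrete components and takes values in a finite product set $\mathcal D$. The elements of $\mathcal D$ are called *cells*. Fix $\tau\in(0,1)$ and let

$$\rho_\tau(y)=y[\tau-I(y<0)],\qquad \Lambda_\lambda(x',x)=\prod_{s=1}^d\lambda_s^{I(x'_s\ne x_s)},\qquad\lambda\in[0,1]^d,$$

with $0^0=1$. The estimator $\widehat Q_\tau(x;\lambda)$ is the smallest minimizer over $\alpha$ of $\sum_i\rho_\tau(Y_i-\alpha)\Lambda_\lambda(X_i,x)$. Equivalently, it is the smallest $y$ at which

$$S_x(y;\lambda)=\sum_{i=1}^n\Lambda_\lambda(X_i,x)\,[I(Y_i\le y)-\tau]$$

is nonnegative. Let $\widehat Q_{(-i)}$ be the same estimator computed without observation $i$, and put

$$\mathsf{CV}(\lambda)=\frac1n\sum_{i=1}^n\rho_\tau\big(Y_i-\widehat Q_{(-i)}(X_i;\lambda)\big).\tag{2.1}$$

This is criterion (2.7) of Chen et al. (2019), with no boundary to trim. It takes finitely many values. Throughout, $\lambda^*$ is any measurable global minimizer.

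For each cell define

$$L_x(y)=\sum_{i:X_i=x}\rho_\tau(Y_i-y),\qquad n_x(y)=\#\{i:X_i=x,\ Y_i\le y\},$$

$$G_x^-=\min\{y:S_x(y;\lambda)\ge-\tau\},\qquad G_x^+=\min\{y:S_x(y;\lambda)\ge1-\tau\}.$$

Then $G_x^-\le\widehat Q_\tau(x;\lambda)\le G_x^+$.

**PROPOSITION 2.1.** *If every cell contains at least two observations, then*

$$n\,\mathsf{CV}(\lambda)=\sum_x\min L_x+R_n(\lambda),\qquad R_n(\lambda)=\sum_x\big[\mathrm{FIT}_x(\lambda)+\mathrm{PEN}_x(\lambda)\big],\tag{2.2}$$

*where*

$$\mathrm{FIT}_x=L_x(G_x^-)-\min L_x,\qquad \mathrm{PEN}_x=(1-\tau)\,n_x(G_x^-)\,(G_x^+-G_x^-).$$

Both terms are nonnegative. The first measures lack of fit within the sample, and the second is the penalty imposed by leaving one observation out. Under the assumptions below, the hypothesis of the proposition holds with probability tending to one.

## 3 Asymptotic Theory

We use two alternative sets of conditions.

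**ASSUMPTION 1.** *(i) The $(Y_i,X_i)$ are i.i.d. with a fixed law. Each covariate has at least two categories, and $\pi_x=\mathsf P(X=x)>0$ for all $x\in\mathcal D$.*

*(ii) The distribution function $F_x$ of $Y$ given $X=x$ is continuous. Near its $\tau$-quantile $Q_\tau(x)$ it has a positive continuous density, with value $f_x$ at $Q_\tau(x)$.*

**ASSUMPTION 2.** *(i) The covariates are a stratum label $j\in\{1,\dots,M\}$ and a variable $Z\in\{1,\dots,c\}$, where $c\ge2$ and $M\le n^{1-\iota}$ for some $\iota>0$. The stratum sizes $N_j$ are nonrandom. With $N=n/M$, the ratios $N_j/N$ are uniformly bounded away from zero and infinity.*

*(ii) In stratum $j$ we have $Y=\mu_j+e$. The pairs $(e,Z)$ are i.i.d. with a fixed law, $Z$ is independent of $e$, and $p_z=\mathsf P(Z=z)>0$.*

*(iii) The distribution function $F$ of $e$ is continuous. Near its $\tau$-quantile it has a positive Lipschitz density, with value $f$ at that quantile.*

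*(iv) The smoothing parameter of the stratum label is set to zero, and (2.1) is minimized over the scalar parameter $\lambda$ of $Z$.*

Covariate $s$ is called *$\tau$-irrelevant* if $Q_\tau(x)$ does not depend on $x_s$, and *$\tau$-relevant* otherwise.

**REMARK 3.1.** Assumption 1 allows dependent covariates and heteroskedasticity, and all $d$ parameters are selected jointly. Being $\tau$-irrelevant is weaker than both notions of irrelevance in Chen et al. (2019), namely their (2.1) and (3.13). Assumption 2 with $M=1$ is the marginal regression used in screening. Neither assumption requires moments of $Y$.

**THEOREM 3.1.** *Suppose that Assumption 1 holds and at least one covariate is $\tau$-irrelevant. Then $\lambda_s^*=o_P(1)$ for every $s$, and $\lambda_s^*=o_P(n^{-1/2})$ for every $\tau$-relevant $s$. Moreover,*

$$\max_{x\in\mathcal D}\big|\widehat Q_\tau(x;\lambda^*)-\widehat Q_\tau(x;0)\big|=o_P(n^{-1/2}).\tag{3.1}$$

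**REMARK 3.2.** Consider one covariate that is independent of $Y$, and write

$$m_z=m_z(\lambda)=p_z+\lambda(1-p_z).$$

At a fixed $\lambda$, the asymptotic variance of $\widehat Q_\tau(z;\lambda)$ is that of the pooled sample quantile multiplied by $[p_z+\lambda^2(1-p_z)]/m_z^2$. This factor decreases strictly from $1/p_z$ to $1$. By (3.1), CV attains the largest asymptotic variance in the whole family.

We next give the rate and limit law. Let $\ell=Mc$ be the number of cells. Let $(\xi_{j1},\dots,\xi_{jc})$, $j\le M$, be independent centered normal vectors with covariance $\mathrm{diag}(p)-pp^\intercal$, and put

$$\mathcal A=\sum_{j,z}\frac{\xi_{jz}^2}{p_z^3},\qquad \mathcal V=\sum_{j,z}\frac{(2-p_z)|\xi_{jz}|}{p_z^2}.$$

Let $\mathcal E$ be standard exponential and let $\mathcal B\sim\mathrm{Beta}(1/2,\ell)$, with $\xi$, $\mathcal E$ and $\mathcal B$ independent.

**THEOREM 3.2.** *Suppose that Assumption 2 holds, $M$ is fixed, and $N_j/N\to1$ for each $j$. Then*

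$$[N\tau(1-\tau)]^{1/(4\ell+2)}\,\lambda^*\ \xrightarrow{d}\ \sqrt{\mathcal B}\left[\frac{(2\ell+1)!!\;\mathcal E}{\mathcal A^{\ell}\,\mathcal V}\right]^{1/(2\ell+1)}.\tag{3.2}$$

The limit is positive and does not depend on $F$. For $M=1$ and a fair binary covariate, (3.2) reads

$$[n\tau(1-\tau)]^{1/10}\lambda^*\xrightarrow{d}\frac{\sqrt{\mathcal B}\,(5\mathcal E)^{1/5}}{2|\mathcal N|},$$

where $\mathcal N$ is an independent standard normal variable. This rate is slow enough to be used for screening.

**COROLLARY 3.1.** *Consider the regression on a single discrete covariate.*

*(i) Under Assumption 2 with $M=1$, we have $\mathsf P(n^{-1/4}<\lambda^*<\delta)\to1$ for every $\delta>0$.*

*(ii) Under Assumption 1, if the covariate is $\tau$-relevant, then $\lambda^*=O_P(n^{-1/2})$.*

Thus every fixed positive cutoff for $\lambda^*$ fails to discard an independent covariate. Discarding when $\lambda^*>n^{-1/4}$ gives the correct decision in both cases with probability tending to one.

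## 4 Extension to a Growing Number of Cells

The rate in (3.2) stops tending to zero when $\ell$ is of order $\log n$. We now show that a transition does occur at this order.

Let $K_z(\lambda)$ be a positive integer random variable whose law is determined by

$$\mathsf E\,[K_z(\lambda)-k]_+=\frac{(1-p_z)^k(1-k\lambda)_+}{m_z(\lambda)},\qquad k=0,1,\dots.\tag{4.1}$$

Lemma A.3 shows that this law exists. It describes the number of spacings that enter the penalty of one cell. Define

$$\Phi(\lambda)=\frac{\lambda^2}{2}\sum_z\frac{1-p_z}{m_z^2},\qquad \Psi(\beta,\lambda)=-\sum_z\log\mathsf E\big[(1+\beta p_z)^{-K_z(\lambda)}\big].$$

For $0<\kappa\le\infty$, with $1/\infty=0$, let

$$\Pi_\kappa(\lambda)=\sup_{\beta>0}\frac{\Psi(\beta,\lambda)-1/(2\kappa)}{\beta},\qquad J_\kappa(\lambda)=\Phi(\lambda)+\Pi_\kappa(\lambda).\tag{4.2}$$

**THEOREM 4.1.** *Suppose that Assumption 2 holds.*

*(i) $\lambda^*\xrightarrow{P}0$ if and only if $M/\log n\to0$.*

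*(ii) $\lambda^*\xrightarrow{P}1$ if and only if $M/\log n\to\infty$.*

*(iii) If $M/\log n\to\kappa\in(0,\infty)$, then the minimizers of $J_\kappa$ on $[0,1]$ form a compact subset of $(0,1)$, and the distance from $\lambda^*$ to this set is $o_P(1)$.*

**REMARK 4.1.** The function $\Pi_\infty=\sum_zp_z/m_z$ is the penalty obtained by replacing the spacings by their means, and $J_\infty$ is minimized at one. For finite $\kappa$, the search tries about $\sqrt n\approx e^{M/(2\kappa)}$ sets of spacings, which lowers the effective penalty to $\Pi_\kappa$. With a relevant continuous covariate, the effective number of cells is a power of $n$. Our results therefore do not conflict with Theorem 3.1 of Chen et al. (2019).

## 5 Conclusions

In a purely discrete quantile regression with a fixed number of cells, leave-one-out CV asymptotically leaves irrelevant covariates unsmoothed. In the stratified location model, it smooths out an independent covariate exactly when the number of strata is of larger order than $\log n$.

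These results concern the global minimizer, which a coarse grid or a local search may miss. Theorems 3.2 and 4.1 hold the stratum parameter at zero, and we have not shown that $J_\kappa$ has only one minimizer. Marginal screening of continuous covariates is not covered.

## Appendix A: Proofs of the Main Results

**PROOF OF PROPOSITION 2.1.** Deleting observation $i$ from cell $x$ replaces $S_x(y;\lambda)$ by $S_x(y;\lambda)+\tau-I(Y_i\le y)$, which is negative for $y<G_x^-$. If $Y_i>G_x^-$, it is nonnegative at $G_x^-$, so $\widehat Q_{(-i)}=G_x^-$. If $Y_i\le G_x^-$, it first becomes nonnegative at $G_x^+$, and the loss is $\rho_\tau(Y_i-G_x^-)+(1-\tau)(G_x^+-G_x^-)$. Summing over $i$ gives (2.2). □

**PROOF OF THEOREM 3.1.** Let $n_x$ be the size of cell $x$. Put $\hat q_x=\widehat Q_\tau(x;0)$ and $A_x(y)=n_x(y)-\tau n_x$. By stochastic equicontinuity of the empirical process, uniformly for $\sqrt n\,|y-\hat q_x|$ bounded,

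$$\begin{aligned}A_x(y)&=n\pi_xf_x(y-\hat q_x)+o_P(\sqrt n),\\ L_x(y)-\min L_x&=\tfrac12n\pi_xf_x(y-\hat q_x)^2+o_P(1).\end{aligned}\tag{A.1}$$

The second line is the integral of the first.

Let $Y_{x,k}$ be the order statistic of rank $\lceil\tau n_x\rceil+k$ in cell $x$, so that $Y_{x,0}=\hat q_x$. Represent uniform order statistics as normalized sums of exponentials (Pyke, 1965). It follows that the variables $\sqrt n[\hat q_x-Q_\tau(x)]$ and $n\pi_xf_x(Y_{x,k+1}-Y_{x,k})$ converge jointly, in finite-dimensional distributions, to nondegenerate normal variables and standard exponentials $E_{x,k}$. All these limits are independent.

*Step 1: $\min R_n=o_P(1)$.* Suppose that covariate 1 is $\tau$-irrelevant, and take $\lambda=(t/\sqrt n,0,\dots,0)$ for a fixed positive integer $t$. Then $S_x=A_x+tn^{-1/2}B_x$, where $B_x$ is the sum of $A_{x'}$ over the cells $x'\neq x$ that differ from $x$ only in coordinate 1. These cells have the same quantile as $x$. By (A.1),

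$$v_x:=n^{-1/2}B_x(\hat q_x)=\sum_{x'}\pi_{x'}f_{x'}\sqrt n(\hat q_x-\hat q_{x'})+o_P(1).$$

Hence $v_x$ has a nondegenerate normal limit $V_x$, independent of the exponentials.

For fixed $k$, we have $A_x(Y_{x,k})\in[k,k+1)$ and $n^{-1/2}B_x(Y_{x,k})=v_x+o_P(1)$. With $r=\lfloor-tv_x\rfloor$, it follows that

$$Y_{x,r-2}<G_x^-\le G_x^+\le Y_{x,r+2}$$

with probability tending to one. Thus $\mathrm{FIT}_x=o_P(1)$ and $\mathrm{PEN}_x\le n(Y_{x,r+2}-Y_{x,r-2})$. For each fixed $t_0$, therefore, $\min R_n$ is bounded by a variable that converges in law to

$$\min_{1\le t\le t_0}\ \sum_x\frac1{\pi_xf_x}\sum_{k=-2}^{1}E_{x,\lfloor-tV_x\rfloor+k}.$$

Almost surely no $V_x$ is zero, so infinitely many $t$ use pairwise disjoint sets of exponentials. The display thus tends to zero almost surely as $t_0\to\infty$.

*Step 2: conclusion.* Evaluate everything at $\lambda^*$. Step 1, (A.1) and the convexity of $L_x$ give $G_x^--\hat q_x=o_P(n^{-1/2})$. Then $\mathrm{PEN}_x=o_P(1)$ gives $G_x^+-G_x^-=o_P(n^{-1})$. This proves (3.1).

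For $x'\ne x$, there is a constant $a_{x'x}>0$ such that

$$A_{x'}(G_x^-)=n(\hat q_x-\hat q_{x'})[a_{x'x}+o_P(1)].$$

If the two cells have the same quantile, this follows from (A.1), because $\sqrt n(\hat q_x-\hat q_{x'})$ has a nondegenerate normal limit. Otherwise it follows from the Glivenko–Cantelli theorem. Since $|S_x(G_x^-;\lambda^*)|\le1$ and $A_x(G_x^-)=o_P(\sqrt n)$, we obtain

$$\sum_{x'\ne x}[a_{x'x}+o_P(1)]\,\Lambda_{\lambda^*}(x',x)(\hat q_x-\hat q_{x'})=o_P(n^{-1/2}).$$

Go through the cells in decreasing order of $\hat q_x$. For the first cell all terms are nonnegative, so each is $o_P(n^{-1/2})$. For a later cell, the negative terms have already been bounded because $\Lambda$ is symmetric, so the same conclusion follows. Hence $\Lambda_{\lambda^*}(x',x)|\hat q_x-\hat q_{x'}|=o_P(n^{-1/2})$ for all pairs.

Take two cells that differ only in coordinate $s$, with different quantiles if $s$ is $\tau$-relevant. This gives both claims about $\lambda_s^*$. □

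### Notation and lemmas for one stratum

Until the end of Lemma A.4 we consider one stratum under Assumption 2 and write $N$ for its size. Order its responses as $Y_{(1)}<\dots<Y_{(N)}$. The accompanying *labels* $Z_{(k)}$ are i.i.d. and independent of the order statistics. We may write

$$F(e_{(k)})=\frac{E_0+\dots+E_{k-1}}{E_0+\dots+E_N},$$

where the $E_k$ are independent standard exponentials, independent of the labels. For $0\le k\le N$ put

$$A_z(k)=\sum_{l=1}^NI(Z_{(l)}=z)[I(l\le k)-\tau],\qquad B_z(k)=k-\tau N-A_z(k),$$

$$T_z(k;\lambda)=A_z(k)+\lambda B_z(k).$$

This is $S_x$ indexed by rank. It increases by $1$ at a label $z$ and by $\lambda$ at any other label. Define the *window* and the normalized penalty by

$$\mathcal W_z(\lambda)=\{k:-\tau\le T_z(k;\lambda)<1-\tau\},\qquad \Gamma(\lambda)=\sum_zp_z\sum_{k\in\mathcal W_z(\lambda)}E_k.$$

A window is a nonempty set of consecutive ranks $\{k^-,\dots,k^+-1\}$, and $G^\pm=Y_{(k^\pm)}$.

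Ranks between $k_0=\lfloor\tau N-N^{3/5}\rfloor$ and $k_1=\lceil\tau N+N^{3/5}\rceil$ are called *central*. Set

$$\nu=\sqrt{N\tau(1-\tau)},\qquad D_z(k)=A_z(k)-p_z(k-\tau N),$$

$$\zeta_z=D_z(k_0)/\nu,\qquad r_z(\lambda)=\tau N-(1-\lambda)\nu\zeta_z/m_z.$$

Direct calculation gives

$$T_z(k;\lambda)=m_z[k-r_z(\lambda)]+(1-\lambda)[D_z(k)-D_z(k_0)].\tag{A.2}$$

Let $\Omega$ be the event that $|\zeta_z|\le\log N$ and $|D_z(k)-D_z(k_0)|\le N^{1/3}$ for all $z$ and all central $k$. By Hoeffding's inequality, $\mathsf P(\Omega^c)=O(N^{-a})$ for every $a$. On $\Omega$, for large $N$, all windows are central. Uniformly in $\lambda$ and $k\in\mathcal W_z(\lambda)$, (A.2) gives

$$k=r_z(\lambda)+O\big(1+(1-\lambda)N^{1/3}\big),\qquad B_z(k)=-\nu\zeta_z/m_z+O(N^{1/3}).\tag{A.3}$$

Since $D_z(k)=\sum_l[I(Z_{(l)}=z)-p_z][I(l\le k)-\tau]$, the vector $\zeta$ is asymptotically normal with covariance $\mathrm{diag}(p)-pp^\intercal$, and it has bounded fourth moments. The Berry–Esseen inequality gives, uniformly in $\lambda$ and $z\ne z'$,

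$$\mathsf P(|\zeta_z|\le\delta)+\mathsf P\big(|\zeta_z/m_z-\zeta_{z'}/m_{z'}|\le\delta\big)=O(\delta+N^{-1/2}).\tag{A.4}$$

**LEMMA A.1.** *Let $\sigma=\tau(1-\tau)/f$. With probability $1-O(N^{-a})$ for every $a$, the contribution of the stratum to $R_n(\lambda)/\sigma$ equals, uniformly in $\lambda\in[0,1]$,*

$$\frac{\lambda^2}2\sum_z\frac{\zeta_z^2}{p_zm_z^2}+[1+O(N^{-1/3})]\,\Gamma(\lambda)+O(\lambda N^{-1/7}+N^{-1/3}).$$

**LEMMA A.2.** *The joint law of $\zeta$ and $(Z_{(k)})_{k_0<k\le k_1}$ is within $O(N^{-1/5})$ of the product of their laws in total variation.*

In the *decoupled model*, $\zeta$ keeps its law, and the labels after $k_0$ form an infinite i.i.d. sequence independent of $\zeta$. Given $\zeta$, the sequence $T_z(\cdot;\lambda)$ is then a random walk started at rank $k_0$ from the value in (A.2). On $\Omega$, the windows depend only on $\zeta$ and the central labels. Passing to this model therefore changes probabilities concerning $\zeta$, the windows and $\Gamma$ by $O(N^{-1/5})$.

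**LEMMA A.3.** *Fix $p\in(0,1)$. Consider a random walk from zero with steps $1$ and $\lambda$, taken with probabilities $p$ and $1-p$. Let $m=p+\lambda(1-p)$, and let $K$ be the number of visits to $[u,u+1)$, where $u>0$.*

*(i) We have $\mathsf P(K>k)\le(1-p)^k$. As $u\to\infty$, the law of $K$ converges in total variation, uniformly in $\lambda\in[0,1]$, to a law satisfying $\mathsf E(K-k)_+=(1-p)^k(1-k\lambda)_+/m$ for all $k\ge0$.*

*(ii) If $\lambda\to0$ and $\lambda u^{1/3}\to\infty$, the overshoot at the first passage to $[u,\infty)$ converges in law to the uniform distribution on $[0,1]$.*

We apply part (i) as follows. In the decoupled model, condition on $\zeta$ and take a list of pairs $(z_i,\lambda_i)$ that depends only on $\zeta$. Put $\theta_0=k_0$, and let $\theta_i$ be the first $k\ge\theta_{i-1}$ with $T_{z_i}(k;\lambda_i)\ge1-\tau$. For $L>1$, call the list *$L$-separated* if

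$$T_{z_i}(\theta_{i-1};\lambda_i)\le-L\tag{A.5}$$

for every $i$. Its windows are then disjoint. On the event (A.5), the strong Markov property shows that $|\mathcal W_{z_i}(\lambda_i)|$, given the labels up to $\theta_{i-1}$, has the law of $K$ for some $u\ge L-1$. This size is determined by the labels up to $\theta_i$.

**LEMMA A.4.** *Fix $\beta>0$. Then $\mathsf Ee^{-\beta\Gamma(\lambda)}\le(1+\beta)^{-1}$ for all $\lambda$, and*

$$\mathsf Ee^{-\beta\Gamma(\lambda)}=e^{-\Psi(\beta,\lambda)}+o(1)$$

*uniformly over $0\le\lambda\le1-N^{-1/2}\log N$.*

**LEMMA A.5.** *For $0<\kappa\le\infty$, the function $\Pi_\kappa$ is continuous and $\Pi_\kappa\le\Pi_\infty=\sum_zp_z/m_z$. The only minimizer of $J_\infty$ is $1$. For $\kappa<\infty$, neither $0$ nor $1$ minimizes $J_\kappa$.*

For the rest of this appendix $N=n/M$ again. The lemmas apply to each stratum with $N_j\asymp N$ in place of $N$.

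**PROOF OF THEOREM 3.2.** Index cells by $x=(j,z)$ and put $p_x=p_z$. Regard ranks in different strata as distinct, and let $\Gamma$ be the sum of the normalized penalties of the strata. Set $\varepsilon=\nu^{-1/(2\ell+1)}$. Then $\nu\varepsilon=\varepsilon^{-2\ell}$, and $\varepsilon$ is at least of order $N^{-1/10}$.

In Steps 1–3 we use the decoupled model and condition on $\zeta$. By the Skorokhod representation, we may suppose that $\zeta\to\xi$, where the numbers $\xi_x/p_x$ are nonzero and distinct. Put $v_x=|\xi_x|/p_x$. We work on the events $\Omega$ and restrict $\lambda$ to $[0,U\varepsilon]$ for an arbitrary fixed $U$.

*Step 1: pieces.* A *piece* is a nonempty set of all $\lambda$ for which the $\ell$ windows take prescribed values. It is an interval, because each $T_x(k;\cdot)$ is affine. A piece is *simple* if all its windows are singletons.

By (A.3), the windows of cell $x$ use $O(\nu\varepsilon)$ ranks, and different cells use disjoint ranks. At these ranks $B_x(k)$ has constant sign and $|B_x(k)|=\nu v_x[1+o(1)]$. Each rank stays in the window for a $\lambda$-interval of length at most $1/|B_x(k)|$. Hence there are $O(\nu\varepsilon)$ pieces, each of length $O(1/\nu)$.

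A *run* of cell $x$ is a maximal set of consecutive ranks on which $A_x$ is constant. Since $T_x$ jumps by one between runs, each window lies in one run. A singleton window $\{k\}$ requires $T_x(k+1;\lambda)-T_x(k-1;\lambda)>1$, so for $\lambda<1/2$ the rank $k$ is first or last in its run.

Changing $\lambda$ by $O(1/\nu)$ changes $T_x$ by $O(1)$ at the ranks concerned, so the window visits only $O(1)$ runs. Consequently, an interval of length $O(1/\nu)$ meets $O(1)$ simple pieces, and each rank occurs in $O(1)$ simple pieces.

*Step 2: counting simple pieces.* Let $C_n(u)$ count the simple pieces with left endpoint in $[0,u\varepsilon]$. We show that

$$\frac{C_n(u)}{\nu\varepsilon}\xrightarrow{P}\varrho u,\qquad\varrho=\sum_xv_x(2-p_x)\prod_{x'\ne x}p_{x'}=\mathcal V\prod_xp_x.\tag{A.6}$$

Let $H(\lambda)$ count those with left endpoint in $(\lambda,\lambda+1/\nu]$. By Step 1, $H$ is bounded and

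$$\frac{C_n(u)}{\nu\varepsilon}=\int_0^uH(\varepsilon w)\,dw+o(1).$$

By dominated convergence of the first two moments, it suffices to prove the following. For fixed $0<w<w'$, the variables $H(\varepsilon w)$ and $H(\varepsilon w')$ converge jointly to independent variables of mean $\varrho$.

Consider the pairs $(x,\lambda)$ with $\lambda\in\{\varepsilon w,\varepsilon w'\}$. Within a stratum, their centers $r_x(\lambda)$ are at least $4\Delta$ apart, for some $\Delta\asymp\nu\varepsilon\gg N^{1/3}$. Take the centers in increasing order, and condition each time on the labels up to rank $\lfloor r_x(\lambda)-\Delta\rfloor$. With probability tending to one, these labels determine the configurations near the earlier centers, and the walk $T_x(\cdot;\lambda)$ is at a distance of order $\Delta$ below zero.

Since $\ell\ge2$, we have $\lambda\Delta^{1/3}\asymp(\nu\varepsilon^4)^{1/3}\to\infty$. Fix an integer $h>2+\max_xv_x$. By Lemma A.3(ii), the overshoot $O_x$ over the level $-\tau-h$ is asymptotically uniform and independent of the past. It exceeds $\lambda$ with probability tending to one, in which case a run begins at the passage time.

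By the strong Markov property, this run and the following runs have independent geometric sizes, equal to one with probability $p_x$. For ranks $k$ in the $i$-th of these runs, $0\le i\le2h$, and uniformly in $t\in[0,1]$,

$$T_x(k;\lambda+t/\nu)+\tau=-h+O_x+i-t\,\xi_x/p_x+o_P(1).$$

In the limit, as $t$ increases, the window of cell $x$ therefore changes runs at the points of a lattice with spacing $1/v_x$ and uniform phase. The phases and run sizes are independent across all $2\ell$ pairs $(x,\lambda)$. Almost surely, no two cells change runs together, and none changes at $t=0$ or $t=1$.

The walk is strictly increasing in $k$, and all its values at these ranks move in the same direction with $t$. So the ranks of a run enter the window one at a time and leave it one at a time. Both passages take time $o_P(1)$. A run of size one gives one singleton window, which lasts for its whole stay. A longer run gives two singleton windows of vanishing duration, one at each end of its stay.

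Singleton windows of cell $x$ thus begin at mean rate $v_x[p_x+2(1-p_x)]$. In the limit, such a beginning starts a simple piece exactly when every other cell is in a run of size one. This has probability $\prod_{x'\ne x}p_{x'}$. The limiting count is an almost surely continuous function of the phases and run sizes, and its mean is $\varrho$. This proves (A.6).

*Step 3: Poisson limit.* Condition also on the labels. To each piece attach the point $(u,y)$, where $\varepsilon u$ is its left endpoint and $\varepsilon^2y$ is its value of $\Gamma$. For a simple piece and fixed $y$,

$$\mathsf P(\Gamma\le\varepsilon^2y)=\frac{\varepsilon^{2\ell}y^\ell}{\ell!\prod_xp_x}[1+o(1)].$$

Any other piece involves at least $\ell+1$ exponentials, so its probability is $O(\varepsilon^{2\ell+2})$. As there are $O(\varepsilon^{-2\ell})$ pieces, the non-simple ones contribute no point to a bounded set with probability tending to one. Likewise, two given distinct simple pieces both have $\Gamma\le\varepsilon^2y$ with probability $O(\varepsilon^{2\ell+2})$.

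We use Theorem 1 of Arratia, Goldstein and Gordon (1989). Suppose that each indicator $I_\alpha$ is independent of the family outside its neighborhood. Then the total variation distance between the law of $\sum I_\alpha$ and the Poisson law of the same mean is at most $2(b_1+b_2)$. Here $b_1$ sums $\mathsf EI_\alpha\mathsf EI_{\alpha'}$ over neighbors, including $\alpha'=\alpha$, and $b_2$ sums $\mathsf EI_\alpha I_{\alpha'}$ over distinct neighbors.

Declare two simple pieces to be neighbors if they share a rank. Step 1 gives $b_1=O(\varepsilon^{2\ell})$ and $b_2=O(\varepsilon^2)$. Together with (A.6), this gives Poisson limits for the counts in all finite unions of bounded rectangles, and convergence of their means. Convergence of these means and void probabilities implies convergence of point processes (Resnick, 1987, Proposition 3.22). The limit is the Poisson process on $[0,\infty)^2$ with intensity

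$$\mathcal V\,\frac{y^{\ell-1}}{(\ell-1)!}\,du\,dy.\tag{A.7}$$

*Step 4: minimization.* By Lemma A.2, this convergence holds jointly with $\zeta\xrightarrow{d}\xi$ in the original model. Lemma A.1 gives, uniformly for bounded $u$,

$$\frac{R_n(\varepsilon u)}{\sigma\varepsilon^2}=\frac{u^2}2\sum_x\frac{\zeta_x^2}{p_x^3}+[1+o_P(1)]\frac{\Gamma(\varepsilon u)}{\varepsilon^2}+o_P(1).$$

The minimum of the left side is therefore $O_P(1)$. The same lemma bounds the left side below by $\frac12u^2\sum_x\zeta_x^2-o_P(1)(1+u)$ for all $u\le1/\varepsilon$. Hence $\lambda^*/\varepsilon=O_P(1)$. Pieces have length $o(\varepsilon)$, so $\lambda^*/\varepsilon$ converges to the first coordinate of the almost surely unique point of the process (A.7) that minimizes $\mathcal Au^2/2+y$.

Substitute $u=r\sqrt b$ and $y=\mathcal Ar^2(1-b)/2$, with $r>0$ and $0<b<1$. The objective becomes $\mathcal Ar^2/2$, and the intensity becomes

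$$\frac{\mathcal V(\mathcal A/2)^\ell}{(\ell-1)!}\,r^{2\ell}\,b^{-1/2}(1-b)^{\ell-1}\,dr\,db.$$

The marks $b$ are thus independent $\mathrm{Beta}(1/2,\ell)$ variables. The mean number of points with radius at most $r$ is $\mathcal V\mathcal A^\ell r^{2\ell+1}/(2\ell+1)!!$. At the smallest radius this quantity is standard exponential, which gives (3.2). □

**PROOF OF COROLLARY 3.1.** Part (i) follows from Theorem 3.2, since $1/(4c+2)<1/4$.

For (ii), at $\lambda=0$ the points $G_x^\pm$ are within one rank of $\hat q_x$ in their own cell, so $R_n(0)=O_P(1)$. By (A.1) and convexity, $G_x^-=Q_\tau(x)+O_P(n^{-1/2})$ at $\lambda^*$. Choose a cell $x$ with the largest quantile. In the relation $S_x(G_x^-;\lambda^*)=O(1)$, the cells with that quantile contribute $O_P(\sqrt n)$. The others contribute $n\lambda^*[a+o_P(1)]$ for some $a>0$. The claim follows. □

**PROOF OF THEOREM 4.1.** Assume first that $M/\log n\to\kappa\in[0,\infty]$. Write $\bar\Gamma=M^{-1}\sum_j\Gamma_j$. Since $N\ge n^\iota$, the events $\Omega$ and the expansion in Lemma A.1 hold in all strata with probability tending to one. If $M\to\infty$, Chebyshev's inequality gives $M^{-1}\sum_j\zeta_{jz}^2\xrightarrow{P}p_z(1-p_z)$. In that case, uniformly in $\lambda$,

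$$\frac{R_n(\lambda)}{\sigma M}=\Phi(\lambda)+[1+o_P(1)]\bar\Gamma(\lambda)+o_P(1).\tag{A.8}$$

*Step 1: lower bound for $\kappa>0$.* We show that

$$\inf_{0\le\lambda\le1}[\bar\Gamma(\lambda)-\Pi_\kappa(\lambda)]\ge-o_P(1).\tag{A.9}$$

Let $\lambda_N=1-N^{-1/2}\log^2N$. The *break points* of a stratum are $0$, $\lambda_N$, $1$ and the endpoints of its nonempty intervals $\{\lambda:k\in\mathcal W_z(\lambda)\}$. By (A.3), on $\Omega$ there are $O(\sqrt N\log N)$ of them, and $O(\log^3N)$ lie in $[\lambda_N,1]$. Every value of the step function $\bar\Gamma$ is a value or one-sided limit at a break point of some stratum.

Fix $\beta,\delta>0$ and put $a(\lambda)=[\Psi(\beta,\lambda)-1/(2\kappa)]/\beta-\delta$. Markov's inequality and Lemma A.4 give, uniformly in $j$ and nonrandom $\lambda\le\lambda_N$,

$$\mathsf P\Big(\sum_{j'\ne j}\Gamma_{j'}(\lambda)<Ma(\lambda)\Big)\le\exp\Big\{-\frac M{2\kappa}-\beta\delta M+o(M)\Big\}.\tag{A.10}$$

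By Fatou's lemma, the same bound holds for one-sided limits within $[0,\lambda_N]$. Add to the break points a fixed finite grid between whose neighboring points the continuous function $a$ oscillates by at most $\delta$.

Condition on stratum $j$. Its break points are then fixed, and the other strata are independent of it, so (A.10) applies at each of them. The total number of break points is at most $\exp\{M/(2\kappa)+o(M)\}$. Since $\Gamma_j\ge0$, a union bound shows that $\bar\Gamma\ge a-\delta$ on $[0,\lambda_N]$ with probability tending to one.

By continuity and compactness, finitely many values of $\beta$ approximate the supremum in (4.2) to within $\delta$, uniformly in $\lambda$. This proves (A.9) on $[0,\lambda_N]$.

On $[\lambda_N,1]$ there are only $e^{o(M)}$ break points. The same argument, with the first bound in Lemma A.4 and a small $\beta$, gives $\bar\Gamma\ge1-o_P(1)$ there. On this interval $\Pi_\kappa\le\Pi_\infty=1+o(1)$, so (A.9) follows.

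*Step 2: independent trials for $\kappa<\infty$.* Since $M=O(\log N)$, Lemma A.2 lets us decouple all strata at once. Fix $\lambda_0\in[0,1)$ and small $\eta,\delta>0$. Put

$$\lambda_t=\lambda_0+tN^{-1/2+\eta},\qquad1\le t\le N^{1/2-2\eta}.$$

By (A.4), with probability tending to one, in every stratum all the numbers $|\zeta_z|$ and $|\zeta_z/m_z(\lambda_0)-\zeta_{z'}/m_{z'}(\lambda_0)|$, $z\ne z'$, exceed $\log^{-2}N$.

In each stratum, list the pairs $(z,\lambda_t)$ by increasing $r_z(\lambda_0)$. For a given $z$, let $t$ increase if $\zeta_z>0$ and decrease otherwise. On the events just described, this list is $(\log N)$-separated for large $N$, for the following reasons.

- At the first pair, the walk starts at a distance of order $N^{3/5}$ below zero.
- Within a category, (A.3) shows that passing to the next $\lambda_t$ lowers the walk at the preceding exit rank by at least a constant times $N^\eta\log^{-2}N$.
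- Centers of different categories are at least a constant times $\sqrt N\log^{-2}N$ apart. This dominates their variation over the grid and the errors in (A.2) and (A.3).

Define $K_z^\delta$ by

$$\mathsf P(K_z^\delta>k)=\min\{(1-p_z)^k,\ \mathsf P(K_z(\lambda_0)>k)+\delta\}.$$

Replace a window size by zero when (A.5) fails. By Lemma A.3(i) and the continuity of (4.1), for large $N$ each size is stochastically dominated by $K_z^\delta$, conditionally on the preceding ones. Successive quantile couplings therefore bound all the sizes by independent copies of the $K_z^\delta$.

Separated windows use different exponentials. Adding independent exponentials where needed, we obtain, with probability tending to one,

$$\Gamma_j(\lambda_t)\le\Gamma_{j,t}^\delta\quad\text{for all }j,t.\tag{A.11}$$

Here the $\Gamma_{j,t}^\delta$ are i.i.d. copies of $\sum_zp_z\sum_{k=1}^{K_z^\delta}E_{z,k}$, with all the ingredients independent.

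For $0<w<1$ we have $\mathsf Ew^K=1-(1-w)\sum_{k\ge0}w^k\mathsf P(K>k)$. Also $\mathsf Ew^{K_z(\lambda_0)}\ge p_zw$. Hence

$$\mathsf Ew^{K_z^\delta}\ge\mathsf Ew^{K_z(\lambda_0)}-\delta w\ge(1-\delta/p_z)\,\mathsf Ew^{K_z(\lambda_0)}.$$

It follows that, uniformly in $\beta>0$,

$$\Psi^\delta(\beta):=-\log\mathsf Ee^{-\beta\Gamma_{1,1}^\delta}\le\Psi(\beta,\lambda_0)+O(\delta).\tag{A.12}$$

*Step 3: the case $0<\kappa<\infty$.* Let $\lambda_0$ minimize $J_\kappa$, and take $a>\Pi_\kappa(\lambda_0)$. Cramér's theorem (Dembo and Zeitouni, 1998, Section 2.2) states that

$$\frac1M\log\mathsf P\Big(\sum_j\Gamma^\delta_{j,1}\le Ma\Big)\to-\sup_{\beta\ge0}[\Psi^\delta(\beta)-\beta a].$$

The quantity $\Psi(\beta,\lambda_0)-\beta a$ tends to zero as $\beta\to0$, and it is at most $1/(2\kappa)-\beta[a-\Pi_\kappa(\lambda_0)]$. Its supremum is therefore strictly below $1/(2\kappa)$. By (A.12), we can choose $\delta$ and $\eta$ so that the supremum in the last display is below $(1/2-2\eta)/\kappa$.

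There are $\exp\{M(1/2-2\eta)/\kappa+o(M)\}$ independent trials in (A.11). So $\min_t\bar\Gamma(\lambda_t)\le a$ with probability tending to one. With (A.8) and (A.9), this gives $J_\kappa(\lambda^*)\le\min J_\kappa+o_P(1)$. Lemma A.5 now proves (iii).

*Step 4: the remaining cases.* Suppose that $\kappa=\infty$. At $\lambda=1$, all windows of a stratum equal the same singleton, so the $\Gamma_j(1)$ are independent standard exponentials. Thus $\bar\Gamma(1)\xrightarrow{P}1=\Pi_\infty(1)$. By (A.8), (A.9) and Lemma A.5, $\lambda^*\xrightarrow{P}1$.

Suppose that $\kappa=0$, and take $\lambda_0=0$ in Step 2. For any $a>0$, a trial satisfies $\max_j\Gamma_{j,t}^\delta\le a$ with probability $e^{-O(M)}=N^{-o(1)}$. Some trial therefore does so with probability tending to one. Since $\lambda_t\le N^{-\eta}$, Lemma A.1 gives $\min R_n=o_P(M)$, and then

$$(\lambda^*)^2\,M^{-1}\sum_j\zeta_{j1}^2=o_P(1).$$

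The average is bounded away from zero in probability, both along subsequences with $M$ fixed and along those with $M\to\infty$. Hence $\lambda^*\xrightarrow{P}0$.

Finally, every subsequence has a further subsequence along which $M/\log n$ converges in $[0,\infty]$. The three limiting behaviors are mutually exclusive, which gives the converses in (i) and (ii). □

## Appendix B: Proofs of the Technical Lemmas

**PROOF OF LEMMA A.1.** By Bernstein's inequality, the following hold together with $\Omega$, outside an event of probability $O(N^{-a})$:

- the category sizes are $Np_z+O(\sqrt N\log N)$;
- all partial sums of $E_k-1$ are $O(\sqrt N\log N)$;
- sums of $E_k-1$ over intervals of central ranks are $O(N^{1/3})$.

The Lipschitz condition then gives, for central $k$,

$$Y_{(k+1)}-Y_{(k)}=\frac{E_k}{Nf}[1+O(N^{-2/5})].$$

Also $n_x(G_x^-)=\tau Np_z+O(\sqrt N\log N)$. These two facts give the term involving $\Gamma$.

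Let $\hat k$ be the rank, within the stratum, of the sample quantile of category $z$. The right derivative of $L_x$ at $Y_{(k)}$ is $A_z(k)$. Hence

$$\mathrm{FIT}_x=\sum_{k=\hat k}^{k^--1}A_z(k)\,[Y_{(k+1)}-Y_{(k)}],$$

with the usual sign convention if $k^-<\hat k$. By (A.2) and (A.3), each of the following holds with error $O(N^{1/3})$:

$$A_z(k)\approx p_z[k-r_z(0)],\qquad\hat k\approx r_z(0),\qquad k^--r_z(0)\approx\frac{\lambda\nu\zeta_z}{p_zm_z}.$$

The sum has $O(\lambda\sqrt N\log N+N^{1/3})$ terms. Summation by parts gives

$$\sum_{k=\hat k}^{k^--1}A_z(k)E_k=\frac{\lambda^2\nu^2\zeta_z^2}{2p_zm_z^2}+O(\lambda N^{5/6}\log N+N^{2/3}).$$

Divide by $Nf$ and use $\nu^2/(Nf)=\sigma$. The relative error in the spacings adds $O(N^{-2/5}\log^2N)$, which is within the stated bound. □

**PROOF OF LEMMA A.2.** Let $C_1$, $C_2$ and $C_3$ be the vectors of label counts over the ranks in $[1,k_0]$, $(k_0,k_1]$ and $(k_1,N]$. They are independent, and $\zeta$ is a function of $(C_1,C_2+C_3)$.

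Shifting the multinomial vector $C_3$ by one unit from one coordinate to another changes its law by $O(N^{-1/2})$ in total variation. To see this, condition on the other coordinates and use the unimodality of the binomial law.

Let $C_2'$ be an independent copy of $C_2$. The two vectors have the same total, and $\mathsf E\|C_2-C_2'\|_1=O(N^{3/10})$. Replacing $C_2+C_3$ by $C_2'+C_3$ therefore changes its joint law with $C_1$ and the central labels by $O(N^{-1/5})$. After the replacement, $\zeta$ has the same law and is independent of those labels. □

**PROOF OF LEMMA A.3.** Call the two kinds of step *long* and *short*. Let $V(I)$ be the expected number of visits to an interval $I$. We first show that, uniformly in $\lambda$,

$$V[u,u+1)=\frac1m+O(u^{-1/3}),\qquad V[u,u+\lambda)=\frac\lambda m+O(u^{-1/3}).\tag{B.1}$$

After exactly $b$ short steps, the walk lies in $[u,u+1)$ if and only if it has made $\lceil u-\lambda b\rceil$ long steps. Let $H_b$ be the number of long steps before the $b$-th short step. A visit is followed by a short step with probability $1-p$, so

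$$(1-p)\,V[u,u+1)=\sum_{b\ge0}\mathsf P\big(H_{b+1}=\lceil u-\lambda b\rceil\big).$$

The variable $H_b$ is a sum of $b$ independent geometric variables, with mean $\mu=p/(1-p)$ and variance $\omega^2$, say. The local limit theorem (Petrov, 1975, Chapter VII) gives

$$\mathsf P(H_b=i)=\frac1{\omega\sqrt b}\,\varphi\Big(\frac{i-b\mu}{\omega\sqrt b}\Big)+O(1/b)$$

uniformly in the integer $i$, where $\varphi$ is the standard normal density.

Put $b_0=u/(\lambda+\mu)$. By Bernstein's inequality, the terms with $|b-b_0|>\sqrt u\log u$ sum to $O(1/u)$. For the other terms,

$$\lceil u-\lambda b\rceil-(b+1)\mu=(\lambda+\mu)(b_0-b)+O(1).$$

They form a Gaussian Riemann sum with value $(\lambda+\mu)^{-1}+O(u^{-1/3})$. Since $(1-p)(\lambda+\mu)=m$, the first part of (B.1) follows.

Exactly one step crosses the level $u$, so

$$pV[u-1,u)+(1-p)V[u-\lambda,u)=1.$$

This gives the second part of (B.1).

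For (i), a visit to $[u,u+1)$ is followed by $k$ further visits exactly when it lies in $[u,u+1-k\lambda)$ and the next $k$ steps are short. This gives the tail bound, and

$$\mathsf E(K-k)_+=(1-p)^kV[u,u+1-k\lambda).$$

By (B.1), the right side has the stated limit, uniformly in $\lambda$. Differencing in $k$ and using the tail bound gives convergence in total variation.

For (ii), the probability that the overshoot is below $y\in(0,1)$ differs from $pV[u-1,u-1+y)$ by at most $V[u-\lambda,u)$. Tiling by intervals of length $\lambda$ and using (B.1), we find that this probability is $py/m+O(\lambda+\lambda^{-1}u^{-1/3})$. It tends to $y$. □

**PROOF OF LEMMA A.4.** Let $k_z^-$ be the first rank of $\mathcal W_z(\lambda)$. By convexity, $e^{-\beta\Gamma}\le\sum_zp_z\exp(-\beta E_{k_z^-})$. The ranks are independent of the exponentials, so the first claim follows.

For the second claim, pass to the decoupled model and list the pairs $(z,\lambda)$ by increasing $r_z(\lambda)$. By (A.4), with probability $1-o(1)$ uniformly in $\lambda$, the centers are at least $(1-\lambda)\nu/\sqrt{\log N}$ apart. In the stated range, this distance divided by $1+(1-\lambda)N^{1/3}$ tends to infinity uniformly.

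By (A.2) and (A.3), on $\Omega$ the list is then $L_N$-separated for some $L_N\to\infty$. So the windows are disjoint with probability $1-o(1)$. By Lemma A.3(i), the joint law of their sizes is within $o(1)$ of the product of the laws (4.1). Integrating out the exponentials gives the result. □

**PROOF OF LEMMA A.5.** By (4.1) and the geometric tail bound, $\Psi$ is jointly continuous. It is minus the logarithm of a Laplace transform, so it is concave in $\beta$ and vanishes at zero. Hence

$$\Pi_\infty(\lambda)=\partial_\beta\Psi(0,\lambda)=\sum_z\frac{p_z}{m_z},\qquad J_\infty'(\lambda)=-(1-\lambda)\sum_z\frac{p_z^2(1-p_z)}{m_z^3}.$$

This proves the claims for $\kappa=\infty$, and $\Pi_\kappa\le\Pi_\infty$ is immediate from (4.2).

Let $\kappa<\infty$. Since $K_z\ge1$, and by Jensen's inequality,

$$\sum_z\log(1+\beta p_z)\le\Psi(\beta,\lambda)\le\sum_z\frac{\log(1+\beta p_z)}{p_z}.$$

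The supremum in (4.2) is therefore bounded below by a positive constant. It is attained in an interval $[\beta_0,\beta_1]\subset(0,\infty)$ that does not depend on $\lambda$. In particular, $\Pi_\kappa$ is continuous.

For $\lambda=1-t$ with $t<1/2$, we have $K_z\in\{1,2\}$ and $\mathsf P(K_z=2)=(1-p_z)t/m_z$. Uniformly in $\beta\in[\beta_0,\beta_1]$,

$$\frac{\Psi(\beta,1-t)-\Psi(\beta,1)}\beta=t\sum_z\frac{p_z(1-p_z)}{1+\beta p_z}+O(t^2).$$

On the other hand, $\Phi(1-t)-\Phi(1)=-t\sum_zp_z(1-p_z)+O(t^2)$. Since $\beta_0>0$, we obtain $J_\kappa(1-t)<J_\kappa(1)$ for small $t$.

Finally, $\mathsf P(K_z(\lambda)>k)\le(1-p_z)^k$, with equality at $\lambda=0$. For $\lambda\le1/2$,

$$\mathsf P(K_z(\lambda)>1)=(1-p_z)(1-\lambda p_z/m_z).$$

Hence there is a constant $a>0$ such that $\Psi(\beta,\lambda)\le\Psi(\beta,0)-a\lambda$ for $\beta\in[\beta_0,\beta_1]$ and small $\lambda$. Since $\Phi(\lambda)=O(\lambda^2)$, we have $J_\kappa(\lambda)<J_\kappa(0)$ for small $\lambda>0$. □
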